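# Monotone Decision Trees: A Short Correctness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Potharst, Bioch and Petter showed that their Standard Algorithm turns every monotone dataset into a monotone decision tree that fits the data, however the splits are chosen. We give a short, self-contained proof of this theorem. Each update of the dataset is the restriction of a monotone function, and the finished tree is the minimal rule of the final dataset. With one further inequality we also obtain their theorems on minimal and maximal trees, without their projection theorems.

## 1 Introduction

When attributes and classes are ordered, one often wants a classifier under which a better object never receives a worse class. Ben-David *et al.* [1] studied the learning of such classifiers, and Makino *et al.* [3] constructed monotone decision trees for two classes. Potharst, Bioch and Petter [5] treated any number of classes. Their main method, the Standard Algorithm, adds the two corners of every node to the dataset. See [4] for a journal account, [6] for a survey, and Bioch and Popova [2] for an adaptation to noisy data.

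As an example, suppose a college awards no grant (0), a partial grant (1) or a full grant (2) on the basis of an exam and an interview, each marked 0, 1 or 2. It wants a decision tree that reproduces the decisions in Table 1 and never penalizes a higher mark.

| *student* | *exam* | *interview* | *grant* |
|---|---|---|---|
| s1 | 0 | 1 | 0 |
| s2 | 1 | 1 | 1 |
| s3 | 2 | 0 | 2 |

Table 1: The grant dataset

The main theorem of [5], Theorem 5 there, says that the Standard Algorithm always finds such a tree. Its proof describes all monotone extensions of a dataset by two bounds. It then studies how the dataset, the bounds and the set of extensions respond to a new example, and follows the shrinking sets of extensions until one function is left. We replace these steps by one observation: *an updated dataset is the restriction of a function already known to be monotone.*

We keep two elementary facts from [5] and prove them in full as Lemmas 1 and 2. We know of no shorter proof in the later literature, although our detailed comparison is with the text of [5] only.

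The paper is organized as follows. Section 2 contains the definitions and the two facts. Section 3 proves the main theorem. Section 4, which is not needed for that proof, treats the other correctness theorems of [5], Theorems 3 and 4 there. Section 5 concludes.

## 2 Monotone Rules and Trees

As in the theorems of [5], the *input space* is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where $\mathcal X_i=\{0,1,\dots,n_i\}$, ordered coordinatewise. The set $\mathcal C$ of *classes* is finite and linearly ordered. We take $\max\emptyset$ to be the least class and $\min\emptyset$ to be the greatest.

### 2.1 Datasets and their Extensions

A function $f$ from a subset of $\mathcal X$ to $\mathcal C$ is *monotone* if $x\le y$ implies $f(x)\le f(y)$. A *dataset* is a pair $\mathcal D=(D,\lambda)$ with $D\subseteq\mathcal X$ and $\lambda:D\to\mathcal C$. It is monotone if $\lambda$ is. Its *minimal rule* and *maximal rule* are defined for all $x\in\mathcal X$ by

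$$\lambda^{\mathcal D}_{\min}(x)=\max\{\lambda(y):y\in D,\ y\le x\},\qquad
\lambda^{\mathcal D}_{\max}(x)=\min\{\lambda(y):y\in D,\ y\ge x\}.$$

The first formula also underlies the classifier of [1]. The next lemma is Lemma 1(i) of [5].

**Lemma 1** *If $\mathcal D$ is monotone, then $\lambda^{\mathcal D}_{\min}$ and $\lambda^{\mathcal D}_{\max}$ are monotone and agree with $\lambda$ on $D$.*

**Proof:** As $x$ increases, the maximum is taken over a larger set and the minimum over a smaller one. If $x\in D$, both are attained at $y=x$, since $\lambda$ is monotone. □

### 2.2 Decision Trees

A *box* is a set $[a,b]=\{x\in\mathcal X:a\le x\le b\}$ with $a\le b$. The points $a$ and $b$ are its *corners*. A box can be split on any attribute $i$ with $a_i<b_i$:

- a *binary split* divides it according to $x_i\le c$ or $x_i\ge c+1$, where $a_i\le c<b_i$;
- an *n-ary split* divides it according to the value of $x_i$.

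A split only narrows the range of $x_i$, so the parts are strictly smaller boxes. Since $\mathcal X$ is finite, splitting cannot go on forever.

A *decision tree* $\mathcal T$ is obtained by repeatedly splitting the box $\mathcal X$ and giving each leaf a class. We write $\lambda_{\mathcal T}(x)$ for the class of the leaf containing $x$, and call $\mathcal T$ monotone if $\lambda_{\mathcal T}$ is. The next lemma is a form of Lemma 7 of [5].

**Lemma 2** *If a monotone function $f:\mathcal X\to\mathcal C$ agrees with $\lambda_{\mathcal T}$ at both corners of every leaf, then $\lambda_{\mathcal T}=f$.*

**Proof:** If $x$ lies in a leaf $[a,b]$ of class $c$, then $c=f(a)\le f(x)\le f(b)=c$. □

## 3 Correctness of Tree Induction: The Global Algorithm

The Standard Algorithm [5, Figures 5 and 10, rules (14)–(17)] keeps one dataset $\mathcal D=(D,\lambda)$, shared by all nodes. It starts at $\mathcal X$ and processes a node $[a,b]$ by the following rules.

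- *Update rule.* If $a\notin D$, insert $a$ with label $\lambda^{\mathcal D}_{\max}(a)$. Then, if $b\notin D$, insert $b$ with label $\lambda^{\mathcal D}_{\min}(b)$. Each label is computed from the dataset as it stands just before that insertion.
- *Stopping and labeling rule.* If $\lambda(a)=\lambda(b)$, make the node a leaf of this class.
- *Splitting rule.* Otherwise, choose any binary split that separates two differently labeled examples in the node, and process the two parts in turn.

We can now prove Theorem 5 of [5].

**Theorem 1** *For every monotone initial dataset and every choice of splits, the Standard Algorithm halts with a monotone tree $\mathcal T$ that classifies all the initial examples correctly. In fact $\lambda_{\mathcal T}=\lambda^{\mathcal D^*}_{\min}$, where $\mathcal D^*$ is the final dataset.*

**Proof:** If $\lambda(a)\ne\lambda(b)$, then $a\neq b$, so the node has a binary split. Any such split separates $a$ from $b$ and is therefore allowed. Thus the algorithm never gets stuck, and it halts because splitting cannot go on forever.

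Suppose the current dataset $\mathcal D$ is monotone. By Lemma 1, an insertion turns its labeling into

$$\lambda^{\mathcal D}_{\max}\big|_{D\cup\{a\}}\qquad\text{or}\qquad\lambda^{\mathcal D}_{\min}\big|_{D\cup\{b\}},$$

which is a restriction of a monotone function. By induction, $\mathcal D^*$ is monotone.

By Lemma 1 again, $f=\lambda^{\mathcal D^*}_{\min}$ is monotone and agrees with every label in $\mathcal D^*$. Labels are never changed, so $f$ fits the initial examples and takes the class of each leaf at both of its corners. Lemma 2 gives $\lambda_{\mathcal T}=f$. □

As an illustration, take Table 1, and write $01{:}0$ for the point $(0,1)$ with label 0. At the root we insert $00{:}0$ and $22{:}2$. Splitting at $x_1\le1$, we insert $12{:}1$ in the left part. Splitting that part at $x_1\le0$, we insert $02{:}0$ and then $10{:}1$. The leaves are $[00,02]$, $[10,12]$ and $[20,22]$, with classes 0, 1 and 2. This tree is the minimal rule of the final dataset. It differs at the point $10$ from the minimal rule of Table 1.

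**Remark 3.1** The last two paragraphs of the proof do not depend on the kind of split, the order of the nodes or the moment at which a corner is inserted. They only require that both corners of every leaf end up in the dataset, labeled with the class of that leaf. So they also cover n-ary splits, and the variant in [5, Remark 4.1] that postpones the insertions and is used to repair non-monotone trees.

## 4 Correctness of Tree Induction: The Local Algorithms

In the local algorithms of [5], each node $T$ has its own set of examples $D_T\subseteq T$. Each $y\in D_T$ carries an interval of classes $[\ell_T(y),r_T(y)]$. Initially the root has the examples of $\mathcal D$, with both endpoints equal to $\lambda$. Put

$$m_T(x)=\max\{\ell_T(y):y\in D_T,\ y\le x\},\qquad
M_T(x)=\min\{r_T(y):y\in D_T,\ y\ge x\}.$$

### 4.1 Projection

For a child $T'=[a,b]$ of $T$, define the *projection* $\pi:T\to T'$ by

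$$\pi(y)_j=\min(\max(y_j,a_j),\,b_j).$$

It moves the split coordinate to the nearest value allowed in $T'$ and leaves the others alone. This covers both the n-ary and the binary projection [5, Definitions 10 and 12]. The *update rule* gives the child the following data:

$$D_{T'}=\pi(D_T)\cup\{a,b\},\qquad \ell_{T'}=m_T|_{D_{T'}},\qquad r_{T'}=M_T|_{D_{T'}}.\tag{U}$$

The next lemma is all we need to know about projection. For n-ary splits it corresponds to Corollary 4 of [5], which is derived there from a projection theorem.

**Lemma 3** *On $T'$ we have $m_{T'}=m_T$ and $M_{T'}=M_T$.*

**Proof:** Let $x\in T'$. Substituting (U) in the definition of $m_{T'}$ gives

$$m_{T'}(x)=\max\{\ell_T(y):y\in D_T,\ y\le z\le x\text{ for some }z\in D_{T'}\}.$$

The condition on $y$ implies $y\le x$. Conversely, let $y\in D_T$ with $y\le x$. Since $a\le x\le b$, we have $\pi(y)_j=\max(y_j,a_j)$ for all $j$, and hence

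$$y\le\pi(y)\le x.\tag{1}$$

So the condition holds with $z=\pi(y)$, and the maximum is $m_T(x)$. Reversing the orders of $\mathcal X$ and $\mathcal C$ gives the second identity. □

### 4.2 Minimal and Maximal Trees

Besides (U), the *minimal algorithm* has the following rules.

- *Stopping and labeling rule.* If $\ell_T$ is constant on $D_T$, make $T$ a leaf of that class.
- *Splitting rule, binary version.* Otherwise, choose any binary split that separates two points of $D_T$ with different values of $\ell_T$.
- *Splitting rule, n-ary version.* Otherwise, split on any attribute that is not constant on $D_T$.

The *maximal algorithm* uses $r_T$ in place of $\ell_T$.

The root needs a convention. One may first add its corners, by applying (U) with $T'=T=\mathcal X$, as in [5, Remark 3.7]. We require this when $\lambda$ is constant and leave it optional otherwise. Thus every leaf has received its data from (U).

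The proof in [5] also assumes that every leaf has its corners among its data, and the assumption cannot be dropped. For $\mathcal X=\mathcal C=\{0,1\}$ and the single example $1{:}1$, a root without its corners would become a leaf of class 1, although $\lambda^{\mathcal D}_{\min}(0)=0$.

The following theorem comprises Theorems 3 and 4 of [5].

**Theorem 2** *Let $\mathcal D$ be a monotone dataset. In both the binary and the n-ary version, and for every choice of splits, the minimal algorithm halts with $\lambda_{\mathcal T}=\lambda^{\mathcal D}_{\min}$ and the maximal algorithm halts with $\lambda_{\mathcal T}=\lambda^{\mathcal D}_{\max}$. In particular, these trees are monotone and fit $\mathcal D$.*

**Proof:** By order reversal it suffices to treat the minimal algorithm. If $\ell_T(x)\neq\ell_T(y)$ for some $x,y\in D_T$, choose $i$ with $x_i\ne y_i$. The n-ary split on $i$ is allowed, and so is the binary split at $c=\min(x_i,y_i)$. Thus the algorithm never gets stuck, and it halts.

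Let $f=\lambda^{\mathcal D}_{\min}$. Initially $m_{\mathcal X}=f$, so by Lemma 3 and induction $m_T=f$ on $T$ for every node $T$. Hence every left endpoint assigned by (U) is the value of $f$ at that point. At a leaf $T$, the set $D_T$ contains both corners, and all its left endpoints equal the class of the leaf. Lemmas 1 and 2 now give $\lambda_{\mathcal T}=f$ and the last assertion. □

For example, projecting Table 1 from the root onto $[10,12]$ gives the points $10$, $11$ and $12$, with intervals $[0,1]$, $[1,1]$ and $[1,2]$. The left endpoints are the values of the minimal rule of Table 1, and the right endpoints those of its maximal rule.

## 5 Conclusion and remarks

Each algorithm is correct because one monotone function agrees with the tree at the corners of all leaves. For the local algorithms this function is the minimal or maximal rule of the initial dataset. For the Standard Algorithm it is the minimal rule of the final dataset.

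For the main theorem, reading an update as a restriction removes the description of all monotone extensions [5, Lemma 1(ii)], the three-part insertion lemma [5, Lemma 6], and the nested sequences of bounds and extension sets. Even the inequality $\lambda^{\mathcal D}_{\min}\le\lambda^{\mathcal D}_{\max}$ is not needed. For the local algorithms, inequality (1) replaces the extension theory of interval datasets and both projection theorems with their case analyses [5, Lemma 5, Theorems 1 and 2].

Like the correctness theorems of [5], ours concern finite attribute domains. That report defers continuous attributes to a supplement, and we have not treated them.
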